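\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{definition}{Definition}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\one}{\mathbf 1}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\diag}{diag}
\title{Which Policy Gradient Gives MAML a Benign Landscape?\\ Only the Natural One}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Global guarantees for Model-Agnostic Meta-Learning (MAML) in sequential decision-making have relied on similarity between the tasks. We show that for tabular policies with memory, the right adaptation step makes similarity unnecessary. With one explicit natural gradient step, the MAML objective is convex after a change of variables for every distribution of finite-horizon tasks. With the usual natural policy gradient and step size $\eta$, every valley of the objective reaches within $O(\eta^2)$ of the optimum. We then prove that this property characterizes the Fisher metric among state-wise preconditioners. Every other one produces local minima that are suboptimal by $\Omega(\eta)$, the order of the whole benefit of adaptation, and makes the objective NP-hard to minimize, already on two-step tasks.
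\end{abstract}

\section{Introduction}

Model-Agnostic Meta-Learning \citep{finn17} searches for a policy that performs well on a random task after a few policy gradient steps on that task. The search is local, so its outcome depends on the landscape of a nonconvex objective. \citet{molybog} asked when this landscape is benign, and looked for the answer in the similarity between tasks. They gave positive results for a single task and for linear-quadratic tasks with close parameters. They also found spurious local minima for two tasks whose costs differ by a scalar factor, and removed them by normalizing the gradient. For tasks with common dynamics and unrelated costs, their evidence was numerical.

Their repair raises a broader question. A change of the adaptation step can accommodate one kind of difference between tasks. Is there a step that accommodates all kinds, and if so, which steps do? We answer this for finite-horizon problems with tabular policies and exact gradients.

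\begin{itemize}
\item If the policy may depend on the history, natural gradient adaptation gives a benign landscape for tasks with arbitrary dynamics and costs. This is exact for one form of the step, and holds up to $O(\eta^2)$ for the usual form. Meta-training converges globally, in a number of iterations that does not depend on the number of states or tasks.
\item No other state-wise geometry has this property. Each of them has spurious local minima at every step size, even when the tasks share deterministic dynamics, and each leads to an NP-hard problem.
\item Memory is needed. On memoryless policies the natural policy gradient fails as well. If the dynamics are common, a natural gradient that couples the states restores convexity.
\end{itemize}

Let $\mathcal S$ be a finite set of states, $\{1,\dots,m\}$ the set of actions with $m\ge2$, and $H$ the horizon. A \emph{history} is a sequence $h_t=(s_1,a_1,\dots,s_t)$ with $1\le t\le H$, and a \emph{trajectory} is a pair $y=(h_H,a_H)$. A \emph{task} consists of a distribution of $s_1$, transition probabilities $T(s\mid h,a)$, and a total cost $c(y)\in[-1,1]$. This includes Markov decision processes (MDPs) and partially observed problems. A \emph{policy} $\pi$ assigns to each history $h$ a point $\pi_h$ of the probability simplex $\Delta\subset\R^m$. Its cost is $J(\pi)=\E_\pi\, c(y)$.

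The probability of visiting $h$ factors as
\[
d_\pi(h)=\rho(h)\,x_\pi(h),
\]
where $\rho(h)$ is the product of the initial and transition probabilities along $h$, and $x_\pi(h)$ is the product of the action probabilities. The numbers $x_\pi(h,a)=x_\pi(h)\pi_h(a)$ form the realization plan of $\pi$, or its \emph{plan} for short. Plans form a convex polytope that does not depend on the task \citep{stengel}. For any fixed function $\phi$ of the trajectory, $\E_\pi\phi(y)$ is linear in the plan.

\subsection{Policy gradient rules}

For a task and a policy, let $V(h)$ and $Q_h(a)$ be the expected total cost given $h$ and given $(h,a)$. They are defined for all histories by backward recursion. The advantage is $A(h,a)=Q_h(a)-V(h)$. We use the performance difference identity \citep{kakade02}
\begin{equation}\label{eq:pd}
J(\pi')-J(\pi)=\sum_h d_{\pi'}(h)\,\langle Q_h,\pi'_h-\pi_h\rangle ,
\end{equation}
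in which $Q$ is evaluated at $\pi$.

The common tabular methods update each $\pi_h$ from its own action values, through a preconditioner $M$ and a power of the visitation probability.

\begin{definition}\label{def:rule}
A \emph{geometry} is a pair $(M,\alpha)$, where $\alpha\ge0$ and $M\not\equiv0$ is a continuous map from $\Delta$ to symmetric positive semidefinite matrices with $M(p)\one=0$. A \emph{local rule} with this geometry and step size $\eta$ is an update
\[
\pi'_h=U\big(\pi_h,\ \eta\, d_\pi(h)^\alpha\, Q_h\big).
\]
Here $U:\Delta\times\R^m\to\Delta$ is continuous, $U(p,q+t\one)=U(p,q)$ for all $t\in\R$, and as $q\to0$:
\begin{enumerate}
\item[(U1)] $U(p,q)=p-M(p)q+o(\|q\|)$, uniformly on compact subsets of the interior of $\Delta$;
\item[(U2)] $U(p,q)-p=O(\|q\|)$ and $\langle q,\,p-U(p,q)\rangle\le q^\top M(p)q+o(\|q\|^2)$, uniformly on $\Delta$.
\end{enumerate}
\end{definition}

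Condition (U2) is automatic if the expansion in (U1) is uniform on all of $\Delta$. It is stated separately to admit projections, which shorten the step near the boundary. With $F(p)=\diag(p)-pp^\top$, three standard examples \citep{agarwal} are the following.

\begin{center}
\begin{tabular}{llll}
\toprule
Rule & $U(p,q)$ & $M(p)$ & $\alpha$\\
\midrule
Projected gradient & projection of $p-q$ onto $\Delta$ & $I-\one\one^\top/m$ & $1$\\
Softmax gradient & $U_a\propto p_a\exp(-(F(p)q)_a)$ & $F(p)^2$ & $1$\\
Natural policy gradient (NPG) & $U_a\propto p_a\exp(-q_a)$ & $F(p)$ & $0$\\
\bottomrule
\end{tabular}
\end{center}

We call a geometry \emph{Fisher} if $\alpha=0$ and $M=\beta F$ for a constant $\beta>0$. This is the geometry introduced by \citet{kakade01}.

\subsection{Model-Agnostic Meta-Learning (MAML)}

Consider a probability distribution on a finite set of tasks $\tau$ with the same $\mathcal S$, $m$ and $H$. Let $\pi^{(k)}_\tau$ be the result of $k$ adaptation steps on task $\tau$, started from $\pi$. MAML minimizes
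\begin{equation}\label{eq:maml}
L(\pi)=\E_\tau\,J_\tau\big(\pi^{(k)}_\tau\big).
\end{equation}

\citet{finn19} prove that the MAML objective is convex for small steps when the task losses are strongly convex and sufficiently smooth. Policy costs do not satisfy this assumption. For general reinforcement learning tasks, \citet{fallah} prove convergence to stationary points; see \citet{beik} for a recent treatment of exact and Hessian-free meta-gradients.

The global results that we know of involve task similarity. The closest is that of \citet{wang}, who study one NPG adaptation step on memoryless policies. They bound the suboptimality of a stationary point by the approximation error of an auxiliary function, under a condition that compares visitation measures across tasks. \citet{xu} bound the distance to the task-wise optima in terms of the variance of the task distribution. For linear-quadratic tasks, \citet{toso} prove convergence up to a bias that grows with the heterogeneity. Our guarantees contain no such term, and they come with a converse.

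The Fisher metric has classical characterizations by invariance \citep{chentsov,montufar}. The one below uses no invariance axiom. It derives the metric from the absence of spurious local minima.

\subsection{Notation}

The vectors $e_1,\dots,e_m$ are the vertices of $\Delta$, and $\one$ is the all-ones vector. Interior means relative interior, and $0^0=1$. A policy has \emph{full support} if every $\pi_h$ is interior. For $v\perp\one$, the derivative of a function $f$ with respect to $\pi_h$ in the direction $v$ is $\partial_hf[v]$. We drop the subscript $\tau$ when a single task is under discussion.

\section{Main results}

Extending a notion of \citet{josz}, \citet{molybog} call a function $\varepsilon$-global if all its local minima are within $\varepsilon$ of the global one. On the closed set of policies this needs a small adjustment. Even for one task and no adaptation, a policy that never enters a branch, because it acts badly inside that branch, can be a non-strict local minimizer. One leaves such a point along a path of constant cost. We therefore use valleys, as in \citet{venturi}.

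\begin{definition}
A \emph{valley} of $L$ is a connected component of a nonempty set $\{\pi:L(\pi)<t\}$. We write
\[
\gap(L)=\sup_{\text{valleys }\mathcal V}\ \Big(\min_{\mathcal V}L-\min L\Big).
\]
\end{definition}

The minimum over a valley is attained and is a local minimum, and every strict local minimum arises in this way. In particular, $L$ is not $\varepsilon$-global for any $\varepsilon<\gap(L)$.

Adaptation changes the cost by $O(\eta)$. A gap of order $\eta$ is therefore comparable to everything that adaptation can gain, while a gap of $o(\eta)$ is negligible on that scale. Our main theorem says which geometries allow the latter.

\begin{theorem}\label{thm:main}
Fix $H\ge2$, $k\ge1$ and a geometry $(M,\alpha)$. The following are equivalent.
\begin{enumerate}
\item[(i)] For some local rule with this geometry, $\gap(L)=o(\eta)$ as $\eta\to0$, uniformly over all state sets and task distributions.
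\item[(ii)] The geometry is Fisher.
\end{enumerate}
\end{theorem}

The next two subsections prove stronger forms of the two implications. The third treats memoryless policies.

\subsection{Natural gradient, arbitrary tasks}

Along a trajectory, put $Z_t=\sum_{i\le t}A(h_i,a_i)$, with $Z_0=0$ and $Z=Z_H$. NPG moves $\pi_h(a)$ with initial velocity $-\pi_h(a)A(h,a)$. It therefore moves the plan entry $x_\pi(h_t,a_t)$ with initial velocity $-x_\pi(h_t,a_t)Z_t$. Following this direction along a straight line in the space of plans gives the \emph{plan step}
\begin{equation}\label{eq:plan}
\pi'_{h_t}(a_t)=\pi_{h_t}(a_t)\,\frac{1-\eta Z_t}{1-\eta Z_{t-1}} .
\end{equation}
It uses the same advantages as NPG and agrees with NPG to first order in $\eta$. It differs from a local rule in that its effective step size, $\eta/(1-\eta Z_{t-1})$, depends on the advantages collected so far.

\begin{theorem}\label{thm:convex}
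Let $0<\eta<1/(2H)$. For every task distribution, the MAML objective with one plan step equals
\[
L(\pi)=\E_\tau\big[J_\tau(\pi)-\eta\,\Gamma_\tau(\pi)\big],\qquad
\Gamma(\pi)=\E_\pi Z^2=\sum_h d_\pi(h)\,Q_h^\top F(\pi_h)Q_h .
\]
Each $\Gamma_\tau$ is a concave function of the plan $x_\pi$. Hence $L$ is a convex function of the plan.
\end{theorem}

\begin{proof}
Fix a task. Since $|A|\le2$, all numbers $1-\eta Z_t$ are positive. Since $\sum_a\pi_h(a)A(h,a)=0$, formula \eqref{eq:plan} defines a policy. The product along a trajectory telescopes to $x_{\pi'}(y)=x_\pi(y)(1-\eta Z)$, so
\[
J(\pi')=J(\pi)-\eta\,\E_\pi[cZ].
\]

For a function $f$ on histories, define
\[
Y_f(y)=\sum_{t=1}^H\Big(f(h_t)-\sum_sT(s\mid h_{t-1},a_{t-1})\,f(h_{t-1},a_{t-1},s)\Big),
\]
where for $t=1$ the inner sum is the mean of $f(s_1)$. For fixed $f$, the function $Y_f$ does not depend on the policy. The recursion for $V$ and $Q$ gives the telescoping identity
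\[
c(y)=J(\pi)+Z(y)+Y_V(y).
\]
Reveal $s_1,a_1,\dots,s_H,a_H$ one at a time. Under $\pi$, the terms of $Y_f$ are martingale differences for the states, and the terms of $Z$ are martingale differences for the actions. These $2H$ terms are thus centered and pairwise orthogonal. It follows that
\[
\E_\pi[cZ]=\E_\pi Z^2=\sum_t\E_\pi A(h_t,a_t)^2,
\]
which proves the formulas for $L$ and $\Gamma$. It also follows that, for every $\nu\in\R$ and every $f$,
\[
\E_\pi(c-\nu-Y_f)^2=\Gamma(\pi)+(J(\pi)-\nu)^2+\E_\pi Y_{V-f}^2 .
\]
Therefore
\[
\Gamma(\pi)=\min_{\nu,f}\ \E_\pi(c-\nu-Y_f)^2 .
\]
For fixed $\nu$ and $f$, the expectation is linear in the plan. So $\Gamma$ is a minimum of linear functions, and $J$ is linear.
\end{proof}

For $H=1$ this reduces to two classical facts: the natural gradient improves the mean at a rate equal to the variance (Fisher's fundamental theorem), and the variance is concave in the distribution. For longer horizons, only the part of the variance caused by the actions counts. That part is still concave because the space of functions $Y_f$ is the same for all policies.

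Tasks with proportional costs need no special treatment in Theorem~\ref{thm:convex}. A capped version of the normalization of \citet{molybog} is nevertheless compatible with it. The step size $\min\{\eta,\eta'/\sqrt\Gamma\}$ gives the gain $\min\{\eta\Gamma,\eta'\sqrt\Gamma\}$, which is concave in the plan for every $\eta'>0$.

We now turn to the usual NPG with several steps, and to meta-training. Let $\bar\rho(h)=\E_\tau\rho_\tau(h)$. At a policy of full support, define $g_h\in\R^m$, up to a multiple of $\one$, by
\begin{equation}\label{eq:g}
\partial_hL[v]=\bar\rho(h)\,x_\pi(h)\,\langle g_h,v\rangle\qquad\text{for all }v\perp\one,
\end{equation}
with $g_h=0$ if $\bar\rho(h)=0$. Algorithm~\ref{alg} is MAML with a natural gradient in the outer loop as well.

\begin{algorithm}[t]
\caption{MAML with a natural outer loop}\label{alg}
\begin{algorithmic}[1]
\REQUIRE Task distribution, adaptation step, number of iterations $N$
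\STATE Let $\pi^1$ be the uniform policy and let $\gamma=\sqrt{(\log m)/N}$
\FOR{$n=1,\dots,N$}
\STATE Adapt $\pi^n$ to each task, and compute $g^n_h$ from \eqref{eq:g} for all $h$
\STATE Set $\pi^{n+1}_h(a)\propto\pi^n_h(a)\exp(-\gamma g^n_h(a))$
\ENDFOR
\RETURN the policy $\hat\pi\in\{\pi^1,\dots,\pi^N\}$ with the smallest value of $L$
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:benign}
There is an absolute constant $C$ with the following property. Let adaptation be either
\begin{itemize}
\item one plan step with $\eta<1/(2H)$, in which case put $\varepsilon=0$; or
\item $k$ steps of NPG with $k\eta\le1/(40H)$, in which case put $\varepsilon=CH^3(k\eta)^2$.
\end{itemize}
Then, for every task distribution:
\begin{enumerate}
\item[(a)] $\gap(L)\le\varepsilon$, and every stationary point of full support has value at most $\min L+\varepsilon$.
\item[(b)] The output of Algorithm~\ref{alg} satisfies $L(\hat\pi)\le\min L+\varepsilon+CH\sqrt{(\log m)/N}$.
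\end{enumerate}
\end{theorem}

The proof is in the appendix. For NPG it is not enough to know that $L$ is uniformly close to a convex function, since a small perturbation can create shallow valleys far above the minimum. The main step is to bound the derivative of the perturbation at each history by a multiple of the probability of that history.

An iteration of Algorithm~\ref{alg} processes every history. Its cost is exponential in $H$, and polynomial in the numbers of states, actions and tasks when $H$ is fixed.

\subsection{Any other gradient}

Outside the Fisher geometry, both conclusions of Theorem~\ref{thm:benign} break down at $H=2$.

\begin{theorem}\label{thm:bad}
Fix $k\ge1$ and any local rule whose geometry is not Fisher. There are $\kappa,\eta_0>0$ such that, for every $\eta\in(0,\eta_0]$:
\begin{enumerate}
\item[(a)] There is a distribution of two-step MDPs with common deterministic dynamics for which $L$ has a valley whose minimum exceeds $\min L$ by at least $\kappa\eta$. Every path that leaves this valley from its minimizer climbs by at least $\kappa\eta$.
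\item[(b)] Given a list of equally likely deterministic two-step tasks with rational costs, it is NP-hard to approximate $\min L$ within the additive error $\kappa\eta$.
\end{enumerate}
\end{theorem}

A rule sees the step size and the costs only through their product. For $\eta>\eta_0$, multiplying the costs by $\eta_0/\eta$ gives the same conclusions with $\kappa\eta_0^2/\eta$ in place of $\kappa\eta$. Thus no step size avoids spurious minima or hardness.

The mechanism is a competition between two consecutive decisions. Suppose that the first action is drawn from $p$, and that after action $a$ the second action is drawn from $u$ and has cost vector $r$. All other costs are zero. To first order, an adaptation step gains $\eta$ times
\[
p_a^{1+\alpha}\,r^\top M(u)r+M_{aa}(p)\,\langle r,u\rangle^2 .
\]
The second term comes from improving the first decision, and it is convex in $u$. The total gain can be concave only if the first term outweighs it. The next lemma shows that this requirement determines $M$.

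Call $p\in\Delta$ \emph{exposed} if, for some $\ell\in\R^m$, it is the unique maximizer of $\tr M(\cdot)-\langle\ell,\cdot\rangle$ on $\Delta$. Such a point can be enforced at the first decision by adding suitable costs.

\begin{lemma}\label{lem:rigid}
If $(M,\alpha)$ is not Fisher, there are an exposed point $p$, an action $a$ with $M_{aa}(p)>0$, and a matrix $\Sigma\succ0$ such that
\begin{equation}\label{eq:G}
G(u)=p_a^{1+\alpha}\tr\big(\Sigma M(u)\big)+M_{aa}(p)\,u^\top\Sigma u
\end{equation}
is not concave on $\Delta$.
\end{lemma}

\begin{proof}
Suppose that all these functions are concave. We show in three steps that the geometry is Fisher.

\emph{Step 1: a lower bound on $M$.} The convex function $\ell\mapsto\max_p\{\tr M(p)-\langle\ell,p\rangle\}$ is differentiable almost everywhere, and the maximizer is unique wherever it is differentiable. For small $\ell$ the maximizer has $\tr M(p)>0$. So there is at least one pair $(p,a)$ with $p$ exposed and $M_{aa}(p)>0$. Every such pair has $p_a>0$, because otherwise \eqref{eq:G} is strictly convex. Let $\mathcal B$ be the set of the ratios $M_{aa}(p)/p_a^{1+\alpha}$ over these pairs.

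Letting $\Sigma\to rr^\top$ shows that, for all $\beta\in\mathcal B$ and $r\in\R^m$,
\begin{equation}\label{eq:conc}
u\mapsto r^\top M(u)r+\beta\langle r,u\rangle^2\quad\text{is concave.}
\end{equation}
The value of this function at $e_a$ is at least $\beta r_a^2$. By Jensen's inequality, its value at $u$ is at least $\beta\sum_au_ar_a^2$. This says that $M\succeq\beta F$. Hence $\bar\beta=\sup\mathcal B$ is finite and positive, \eqref{eq:conc} holds for $\bar\beta$, and
\[
D:=M-\bar\beta F\succeq0 .
\]

\emph{Step 2: an upper bound on the diagonal.} Summing \eqref{eq:conc} over $r=e_1,\dots,e_m$ shows that $\tr M$ is strictly concave. Every interior point is therefore exposed, with $\ell$ a supergradient at that point. Step 1 and the definition of $\bar\beta$ now give, for all interior $p$ and all $a$,
\[
\bar\beta\,p_a(1-p_a)\le M_{aa}(p)\le\bar\beta\,p_a^{1+\alpha}.
\]
Letting $p_a\to0$ forces $\alpha=0$. Consequently $0\le D_{aa}(p)\le\bar\beta p_a^2$.

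\emph{Step 3: the two bounds meet.} By \eqref{eq:conc} with $r=e_a$, the function $D_{aa}(u)=M_{aa}(u)+\bar\beta u_a^2-\bar\beta u_a$ is concave. It is also nonnegative. For interior $p$, an action $b\ne a$ and $t\in(0,1]$, we obtain
\[
t\,D_{aa}(p)\le D_{aa}\big(tp+(1-t)e_b\big)\le\bar\beta\,t^2p_a^2 .
\]
Dividing by $t$ and letting $t\to0$ gives $D_{aa}(p)=0$. A positive semidefinite matrix with zero diagonal vanishes. Thus $M=\bar\beta F$ on the interior, and on all of $\Delta$ by continuity.
\end{proof}

In the appendix we turn a nonconcave $G$ into a decision that has two equally good settings. One such decision produces a spurious valley, and a network of them encodes MAX-CUT.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
If the geometry is $(\beta F,0)$, apply Theorem~\ref{thm:benign}(a) to the rule $U_a\propto p_a\exp(-\beta q_a)$. Otherwise apply Theorem~\ref{thm:bad}(a). For $H>2$, append steps whose actions do not affect the cost.
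\end{proof}

\subsection{Memoryless policies and common dynamics}

We now restrict attention to MDPs with common dynamics and additive stage costs, and to \emph{memoryless} policies, for which $\pi_h$ depends only on the time and the current state. In the example of Theorem~\ref{thm:bad}(a), each state is reached by a single history. So that example applies to memoryless policies as well. The remaining candidates are the local rules with Fisher geometry. They map memoryless policies to memoryless policies, because past costs shift $Q_h$ by a multiple of $\one$. They also fail.

\begin{proposition}\label{prop:memory}
Fix $k\ge1$ and a local rule with Fisher geometry. There is $\kappa>0$ such that, for all small $\eta$, some distribution of three-step MDPs with common deterministic dynamics makes the gap of $L$, restricted to memoryless policies, at least $\kappa\eta$.
\end{proposition}

The proof is in the appendix. Memory therefore matters for meta-training even when each task has a memoryless optimal policy.

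Common dynamics do allow us to dispense with memory, if we give up locality. Keep only the pairs $(t,s)$ that some policy can reach. The occupancy measures $\mu(t,s,a)$ form a polytope $\{\mu\ge0:B\mu=b\}$, where $B$ has full row rank and is the same for all tasks. Memoryless policies of full support correspond homeomorphically to the positive points of this polytope. If $c$ denotes the vector of stage costs, then $J=\langle c,\mu\rangle$.

Let $v$ minimize $\sum\mu\,(c-B^\top v)^2$ and put $\delta=c-B^\top v$. Here products are entrywise, and the sum is over $(t,s,a)$. Then $\mu\delta$ is the gradient of $J$ in the Fisher metric of the occupancy measure. This is the finite-horizon form of the natural gradient of \citet{morimura}; see also \citet{muller}.

\begin{proposition}\label{prop:occ}
There is $\eta_0>0$, depending only on the dynamics, such that for $\eta<\eta_0$ and $\|c\|_\infty\le1$ the step $\mu'=\mu(1-\eta\delta)$ maps positive occupancy measures to positive occupancy measures. For every distribution of such costs, the MAML objective with one such step is convex in $\mu$. In particular, it has no spurious local minima on memoryless policies of full support.
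\end{proposition}

\begin{proof}
The normal equations give $B(\mu\delta)=0$, so $B\mu'=b$. The matrices $B^\top(B\Lambda B^\top)^{-1}B\Lambda$ are bounded uniformly over positive diagonal $\Lambda$ \citep{stewart}. Taking $\Lambda=\diag(\mu)$ shows that $\|\delta\|_\infty$ is bounded in terms of $B$ alone. Hence $\mu'>0$ for small $\eta$. Using the normal equations again,
\[
\langle c,\mu'\rangle=\langle c,\mu\rangle-\eta\sum\mu\,\delta^2=\langle c,\mu\rangle-\eta\min_v\sum\mu\,(c-B^\top v)^2 .
\]
This is a maximum of linear functions of $\mu$.
\end{proof}

\section{Conclusion}

For tabular policies with memory, MAML can have a benign landscape without any similarity between the tasks, and among local rules the Fisher geometry is the only one that achieves this. The same boundary separates a tractable problem from an NP-hard one on two-step tasks. Our positive results assume exact gradients and a bounded total step size. They do not cover sampled gradients, or restricted policy classes such as linear feedback in linear-quadratic control. Proposition~\ref{prop:memory} shows that restricting the policy class can by itself bring spurious minima back.

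\section{Appendix}

\subsection{Proof of Theorem~\ref{thm:benign}}

We bound the higher-order terms of NPG by allowing complex step sizes and applying Cauchy's estimates.

\begin{lemma}\label{lem:cauchy}
Fix a task, and let $\Phi(\pi,z)$ be the cost after $k$ NPG steps of size $z$ from $\pi$. Then $\Phi$ extends holomorphically in $z$ to the disc $|z|\le1/(20kH)$. On this disc,
\[
|\Phi|\le2,\qquad |\partial_h\Phi[v]|\le7\,d_\pi(h)\,\|v\|_1 .
\]
Moreover, $\Phi(\pi,z)=J(\pi)-kz\,\Gamma(\pi)+O(z^2)$.
\end{lemma}

\begin{proof}
Put $\theta=1/(20H)$, so that $k|z|\le\theta$. For $0\le j\le k$, let $Q^j$ and $V^j$ be the values of the $j$-th iterate. At each history,
\[
S^j_h=\sum_{i<j}Q^i_h,\qquad
w^j_h(a)=\frac{e^{-zS^j_h(a)}}{\sum_b\pi_h(b)e^{-zS^j_h(b)}},\qquad
V^j(h)=\sum_a\pi_h(a)\,w^j_h(a)\,Q^j_h(a).
\]
At the last step $Q^j_h(a)=c(h,a)$, and at earlier steps $Q^j_h(a)=\sum_sT(s\mid h,a)V^j(h,a,s)$. Finally, $\Phi$ is the mean of $V^k(s_1)$. We use these formulas for complex $z$, working backward from the last step.

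Suppose that $|Q^j_h(a)|\le2$ for all $j$ and $a$. Then $|zS^j_h(a)|\le2\theta\le0.1$, and each exponential is within $2.2\theta$ of $1$. The denominator does not vanish, and
\[
|w^j_h(a)|\le\frac{1+2.2\theta}{1-2.2\theta}\le1+5\theta .
\]
By backward induction, $|V^j(h_t)|\le(1+5\theta)^{H-t+1}\le e^{1/4}<2$. This maintains the bound on $Q^j$, and proves both holomorphy and $|\Phi|\le2$.

Now perturb $\pi_h$ in the direction $v$, and denote derivatives by dots. Only the values at $h$ and at its ancestors change. At $h$,
\[
\dot V^j(h)=\sum_av_a\,w^j_h(a)\big(Q^j_h(a)-V^j(h)\big),\qquad\text{so}\qquad|\dot V^j(h)|\le4(1+5\theta)\|v\|_1 .
\]
Let $h'$ be an ancestor of $h$, and let $h''=(h',a,s)$ be the next history on the path to $h$. Then $\dot Q^j_{h'}(a)=T(s\mid h',a)\dot V^j(h'')$, the other action values at $h'$ do not change, and
\[
\dot V^j(h')=\pi_{h'}(a)\,w^j_{h'}(a)\Big[\dot Q^j_{h'}(a)-z\big(Q^j_{h'}(a)-V^j(h')\big)\sum_{i<j}\dot Q^i_{h'}(a)\Big].
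\]
Therefore
\[
\max_j|\dot V^j(h')|\le\pi_{h'}(a)\,T(s\mid h',a)\,(1+5\theta)(1+4\theta)\,\max_j|\dot V^j(h'')| .
\]
Along the path, the probabilities multiply to $d_\pi(h)$ once the initial probability is included. Hence $|\dot\Phi|\le4e^{9\theta H}d_\pi(h)\|v\|_1\le7d_\pi(h)\|v\|_1$.

The expansion follows from \eqref{eq:pd} and $\pi^{(k)}_h=\pi_h-kzF(\pi_h)Q_h+O(z^2)$.
\end{proof}

For policies $\pi$ and $\pi^*$ and $\lambda\in[0,1]$, the plan $(1-\lambda)x_\pi+\lambda x_{\pi^*}$ belongs to the policy
\begin{equation}\label{eq:path}
\pi^\lambda_h=\frac{(1-\lambda)x_\pi(h)\,\pi_h+\lambda x_{\pi^*}(h)\,\pi^*_h}{(1-\lambda)x_\pi(h)+\lambda x_{\pi^*}(h)},
\end{equation}
wherever the denominator is positive. If $\pi$ has full support, the derivative of $L(\pi^\lambda)$ at $\lambda=0$ is
\begin{equation}\label{eq:dir}
L'(\pi;\pi^*)=\sum_h\frac{x_{\pi^*}(h)}{x_\pi(h)}\,\partial_hL[\pi^*_h-\pi_h].
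\end{equation}
Note also that $\sum_h\bar\rho(h)x_{\pi^*}(h)=H$.

\begin{lemma}\label{lem:key}
In both cases of Theorem~\ref{thm:benign}, with $C\ge14400$, every $\pi$ of full support and every $\pi^*$ satisfy
\begin{equation}\label{eq:key}
L(\pi^*)\ge L(\pi)+L'(\pi;\pi^*)-\varepsilon .
\end{equation}
Moreover, $|\partial_hL[v]|\le77\,\bar\rho(h)\,x_\pi(h)\,\|v\|_1$.
\end{lemma}

\begin{proof}
The function $\Phi$ is jointly analytic in $\pi$ and $z$, so the first two Taylor coefficients of $\partial_h\Phi[v]$ are $\partial_hJ[v]$ and $-k\,\partial_h\Gamma[v]$.

For the plan step, \eqref{eq:key} is the convexity proved in Theorem~\ref{thm:convex}. Lemma~\ref{lem:cauchy} with $k=1$ and Cauchy's estimates give $|\partial_hJ[v]|\le7d_\pi(h)\|v\|_1$ and $|\partial_h\Gamma[v]|\le140H\,d_\pi(h)\|v\|_1$. The derivative bound follows because $\eta<1/(2H)$.

For NPG, the derivative bound is immediate from Lemma~\ref{lem:cauchy}. Put $\omega=20kH\eta\le1/2$ and $L_0=\E_\tau[J_\tau-k\eta\Gamma_\tau]$. Summing Cauchy's estimates over the terms of order at least two, and using $\sum_{i\ge2}\omega^i\le2\omega^2$, gives
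\[
|L-L_0|\le4\omega^2,\qquad|\partial_h(L-L_0)[v]|\le14\omega^2\,\bar\rho(h)\,x_\pi(h)\,\|v\|_1 .
\]
By \eqref{eq:dir}, it follows that $|L'(\pi;\pi^*)-L_0'(\pi;\pi^*)|\le28H\omega^2$. The function $L_0$ is convex in the plan, so it satisfies \eqref{eq:key} with no error. Thus $L$ satisfies \eqref{eq:key} with error $8\omega^2+28H\omega^2\le14400\,H^3(k\eta)^2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:benign}]
(a) The claim about stationary points follows from \eqref{eq:key}. For the gap, take any policy $\pi$ and any $\delta>0$. Choose $\pi^*$ of full support with $L(\pi^*)\le\min L+\delta$. We construct a continuous path from $\pi$ along which $L$ does not increase and which reaches the set $\{L\le L(\pi^*)+\varepsilon\}$. Such a path stays in every valley that contains $\pi$, so letting $\delta\to0$ proves the claim.

First move $\pi_h$ linearly to $\pi^*_h$ at all histories with $x_\pi(h)=0$. This does not change the plan, and it does not change $L$. For the plan step this follows from Theorem~\ref{thm:convex}. For NPG it holds because an action of probability zero keeps probability zero, and its value does not enter the update.

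After this move, \eqref{eq:path} is continuous at $\lambda=0$ and has full support for $\lambda>0$. Let $\varphi(\lambda)=L(\pi^\lambda)$. Since $x_{\pi^*}-x_{\pi^\lambda}=(1-\lambda)(x_{\pi^*}-x_\pi)$, inequality \eqref{eq:key} at $\pi^\lambda$ gives, for $0<\lambda<1$,
\[
(1-\lambda)\varphi'(\lambda)=L'(\pi^\lambda;\pi^*)\le L(\pi^*)+\varepsilon-\varphi(\lambda).
\]
So $\varphi$ decreases until it is first at most $L(\pi^*)+\varepsilon$, which happens no later than $\lambda=1$.

(b) We use the history-by-history regret argument of \citet{evendar}. By Lemma~\ref{lem:key}, any two entries of $g^n_h$ differ by at most $154$. For any sequence of loss vectors with range at most $R$, exponential weights with rate $\gamma$ has regret at most $(\log m)/\gamma+\gamma NR^2/8$ \citep[Theorem~2.2]{cbl}. Thus, for a global minimizer $\pi^*$, every $h$, and a large enough absolute constant $C$,
\[
\sum_{n=1}^N\langle g^n_h,\pi^n_h-\pi^*_h\rangle\le C\sqrt{N\log m}.
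\]
By \eqref{eq:g}, \eqref{eq:dir} and \eqref{eq:key},
\[
L(\pi^n)-L(\pi^*)\le\varepsilon+\sum_h\bar\rho(h)\,x_{\pi^*}(h)\,\langle g^n_h,\pi^n_h-\pi^*_h\rangle .
\]
The weights do not depend on $n$ and sum to $H$. Averaging over $n$ completes the proof.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:bad}}

We start with a first-order expansion of the kind used by \citet{nichol}. For a general geometry, put
\[
\Gamma^M(\pi)=\sum_hd_\pi(h)^{1+\alpha}\,Q_h^\top M(\pi_h)Q_h .
\]

\begin{lemma}\label{lem:first}
Fix a local rule, $H$, $k$ and a bound on the costs. As $\eta\to0$,
\[
J(\pi)-J(\pi^{(k)})\le k\eta\,\Gamma^M(\pi)+o(\eta),
\]
uniformly over state sets, tasks and policies. Equality holds, with a uniform $o(\eta)$, if all $\pi_h$ lie in a fixed compact subset of the interior of $\Delta$.
\end{lemma}

\begin{proof}
By (U2), each step moves every $\pi_h$ by $O(\eta)$. It therefore moves every $Q_h$ by $O(\eta)$, and it moves the vector $(d_\pi(h))_h$ by $O(\eta)$ in the $\ell_1$ norm. Apply (U2) with $q=\eta d_\pi(h)^\alpha Q_h$. For one step this gives
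\[
\langle Q_h,\pi_h-\pi'_h\rangle\le\eta\,d_\pi(h)^\alpha\,Q_h^\top M(\pi_h)Q_h+o(\eta).
\]
If $d_\pi(h)^\alpha=0$, this holds because $\pi'_h=\pi_h$. By (U1), equality holds on compact subsets of the interior. Substitute into \eqref{eq:pd} and use $\sum_hd_{\pi'}(h)=H$ to obtain the claim for one step. The map $(d,p,Q)\mapsto d^\alpha Q^\top M(p)Q$ is uniformly continuous on the relevant compact set, so $\Gamma^M(\pi^{(j)})=\Gamma^M(\pi)+o(1)$ for $j\le k$. Summing over the $k$ steps gives the result.
\end{proof}

\paragraph{A decision with two optimal settings.}
Take an exposed point $p^\circ$, an action $a$ and a matrix $\Sigma$ from Lemma~\ref{lem:rigid}, and let $G$ be the function \eqref{eq:G}. Write $M^\circ=M(p^\circ)$. Choose $\ell$ so that $p^\circ$ is the unique maximizer of
\[
P(p)=\tr M(p)-\langle\ell,p\rangle .
\]

We first arrange that $G$ has at least two maximizers. Since $G$ is continuous and not concave, its concave envelope $\hat G$ exceeds it at some interior point $u^0$. By Carath\'eodory's theorem and compactness, $\hat G(u^0)=\sum_it_iG(u^i)$ for some convex combination $u^0=\sum_it_iu^i$ with positive weights. The points $u^i$ are not all equal. If $f$ is a supergradient of $\hat G$ at $u^0$, then each $u^i$ maximizes $G-\langle f,\cdot\rangle$. Replace $\Sigma$ by
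\[
\Sigma-\frac{f\one^\top+\one f^\top}{2M^\circ_{aa}}+t\,\one\one^\top .
\]
As a quadratic form on $\one^\perp$ this matrix equals $\Sigma$, so it is positive definite for large $t$. Because $M(u)\one=0$ and $\langle\one,u\rangle=1$, the replacement changes $G$ into $G-\langle f,\cdot\rangle$ plus a constant.

So we may assume that $G$ has at least two maximizers. Choose $r\in\R^m$ such that the minimum and maximum of $\langle r,u\rangle$ over the maximizers are $-1$ and $1$. Let these be attained at $u^-$ and $u^+$. For $u\in\Delta$, let $\sigma(u)$ be the point of $[-1,1]$ nearest to $\langle r,u\rangle$. Finally, since $M^\circ_{aa}>0$ and $M^\circ\one=0$, there is an action $b\ne a$ with $M^\circ_{ab}\ne0$.

\paragraph{The tasks.}
Let $\xi$ and $\zeta$ be independent random vectors, uniform on $\{\pm\sqrt m\,\Sigma^{1/2}e_i\}_{i\le m}$ and on $\{\pm\sqrt m\,e_i\}_{i\le m}$. They are centered, with second moments $\Sigma$ and $I$. Fix parameters $\lambda,K>0$.

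A \emph{link} is a triple $(s,s',w)$, where $s\ne s'$ are states and $w\in\{e_1-e_2,\ e_2-e_1,\ 2e_1-e_2\}$. Together with $\xi$ and $\zeta$, it defines a deterministic two-step task. The task starts in a fixed root state. Action $a$ leads to $s$, action $b$ leads to $s'$, and each other action leads to a state of its own. If the first action is $i$, the cost vector of the second action is
\[
c_i=\hat c_i+\big(\sqrt K\zeta_i+k\eta K\ell_i\big)\one,
\]
where
\[
\hat c_a=\xi,\qquad\hat c_b=\frac{\lambda\,\langle\Sigma^{-1}r,\xi\rangle}{2M^\circ_{ab}}\,w,\qquad\hat c_i=0\quad\text{for }i\ne a,b .
\]
The costs will be rescaled to $[-1,1]$ below. Any distribution on links defines a distribution on tasks.

Write $p$ for the policy at the root, $u_s$ for the policy after action $a$ and state $s$, and $v_{s'}$ for the policy after action $b$ and state $s'$. Let $\Theta_w(p,u,v)$ be the mean of $\Gamma^M$ for the costs $\hat c$ alone. It is continuous and does not depend on $K$ or $\eta$. Since $\E[\langle\xi,u\rangle\langle\Sigma^{-1}r,\xi\rangle]=\langle r,u\rangle$, we have
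\begin{equation}\label{eq:theta}
\Theta_w(p^\circ,u,v)=G(u)+\lambda\,\langle r,u\rangle\,\langle w,v\rangle+O(\lambda^2),
\end{equation}
uniformly in $u$, $v$ and $w$.

The terms proportional to $\one$ do not contribute to $\Gamma^M$ at the second decision. At the root, their cross terms with $\hat c$ have mean zero. Hence, for each link,
\[
\E_{\xi,\zeta}\,J=k\eta K\langle\ell,p\rangle,\qquad
\E_{\xi,\zeta}\,\Gamma^M=K\tr M(p)+\Theta_w(p,u_s,v_{s'})+O(\eta^2).
\]
For fixed $\lambda$ and $K$, Lemma~\ref{lem:first} now gives
\begin{equation}\label{eq:limit}
-\frac{L(\pi)}{k\eta}\le K\,P(p)+\E_{\rm links}\,\Theta_w(p,u_s,v_{s'})+o(1),
\end{equation}
with equality on compact subsets of the interior. The error is uniform over link distributions. Define the rescaled gain
\[
\Psi(\pi)=\frac1\lambda\Big(-\frac{L(\pi)}{k\eta}-K\,P(p^\circ)-\max G\Big).
\]

\begin{lemma}\label{lem:link}
For each $\delta>0$ there are $\lambda,K,\eta_1>0$ such that the following hold for all $\eta\le\eta_1$ and all link distributions.
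\begin{enumerate}
\item[(i)] Every policy satisfies $\Psi(\pi)\le\E_{\rm links}\big[\sigma(u_s)\langle w,v_{s'}\rangle\big]+\delta$.
\item[(ii)] For any signs $\sigma_s\in\{-1,1\}$ and any points $\bar v_{s'}\in\{e_1,e_2\}$, there is a policy with $\|v_{s'}-\bar v_{s'}\|_1\le\delta$ for all $s'$ and $\Psi(\pi)\ge\E_{\rm links}\big[\sigma_s\langle w,\bar v_{s'}\rangle\big]-\delta$.
\end{enumerate}
\end{lemma}

\begin{proof}
We choose $\lambda$, then $K$, then $\eta_1$. The continuous function $|\langle r,u\rangle-\sigma(u)|$ vanishes on the maximizers of $G$. By compactness,
\[
\max_u\Big\{\frac{G(u)-\max G}{\lambda}+2\,|\langle r,u\rangle-\sigma(u)|\Big\}\to0\qquad\text{as }\lambda\to0 .
\]
Since $|\langle w,v\rangle|\le2$, equation \eqref{eq:theta} lets us fix $\lambda$ such that, for all $u$, $v$ and $w$,
\[
\frac{\Theta_w(p^\circ,u,v)-\max G}{\lambda}\le\sigma(u)\langle w,v\rangle+\frac\delta3,
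\qquad
\frac{\Theta_w(p^\circ,u^\pm,v)-\max G}{\lambda}\ge\pm\langle w,v\rangle-\frac\delta3 .
\]
The point $p^\circ$ is the unique maximizer of $P$, and each $\Theta_w$ is uniformly continuous. We can therefore fix $K$ such that, for all $p$, $u$, $v$ and $w$,
\[
K\big(P(p)-P(p^\circ)\big)+\Theta_w(p,u,v)\le\Theta_w(p^\circ,u,v)+\lambda\delta/3 .
\]
Now (i) follows from \eqref{eq:limit} for small $\eta$.

For (ii), start from $p=p^\circ$, $u_s=u^\pm$ according to the sign $\sigma_s$, and $v_{s'}=\bar v_{s'}$. Use the uniform distribution at all other histories. Replace the five points $p^\circ,u^+,u^-,e_1,e_2$ by interior points within $\ell_1$ distance $\delta$, close enough that $KP+\Theta_w$ changes by at most $\lambda\delta/3$. The equality case of \eqref{eq:limit} then gives (ii) for small $\eta$.
\end{proof}

For $\eta\le\eta_1$, all costs are bounded by a constant $R$ that does not depend on the links. Divide the costs by $R$ and multiply the step size by $R$. The adapted policies do not change. In terms of the new step size $\eta\le R\eta_1$,
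\begin{equation}\label{eq:scale}
L=L_*-\nu\eta\,\Psi,\qquad\nu=k\lambda/R^2,
\end{equation}
where $L_*$ depends on neither the policy nor the links.

\begin{proof}[Proof of Theorem~\ref{thm:bad}(a)]
Use a single link with $w=2e_1-e_2$, so that all tasks have the same dynamics, and take $\delta=1/4$. Put $z=\langle w,v_{s'}\rangle\in[-1,2]$. By Lemma~\ref{lem:link}(i),
\[
\Psi\le|z|+\tfrac14 .
\]
Part (ii) with $(\sigma_s,\bar v_{s'})=(1,e_1)$ gives $\max\Psi\ge7/4$. With $(\sigma_s,\bar v_{s'})=(-1,e_2)$, it gives a policy with $z<0$ and $\Psi\ge3/4$.

Let $\mathcal V$ be the component of $\{\Psi>1/4\}$ that contains this last policy. By \eqref{eq:scale}, it is a valley of $L$. It does not meet $\{z=0\}$, so it lies in $\{z<0\}$, where $\Psi\le5/4$. Thus $\min_{\mathcal V}L\ge\min L+\nu\eta/2$. A path that leaves $\mathcal V$ from its minimizer lowers $\Psi$ from at least $3/4$ to $1/4$, so it raises $L$ by at least $\nu\eta/2$.
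\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:bad}(b)]
It is NP-hard to approximate the size of a maximum cut within any factor smaller than $17/16$ \citep{hastad}. A maximum cut contains at least half of the edges. It is therefore NP-hard to approximate the fraction of edges in a maximum cut within the additive error $1/100$.

Take $\delta=1/400$. Given a graph with edge set $E$, create a state for each vertex and each edge. For each edge $e=(i,j)$, oriented arbitrarily, create the links $(i,e,e_1-e_2)$ and $(j,e,e_2-e_1)$. Let all links be equally likely. With $z_e=v_e(1)-v_e(2)$, the expectations in Lemma~\ref{lem:link} take the form
\[
\frac1{|E|}\sum_{e=(i,j)}\frac{\sigma_i-\sigma_j}{2}\,z_e .
\]
The maximum of this bilinear expression over $\sigma_i,z_e\in[-1,1]$ is attained at values $\pm1$, and it equals the maximum cut fraction. By Lemma~\ref{lem:link}, $\max\Psi$ is within $\delta$ of that fraction.

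For fixed $\eta$, the construction uses finitely many cost tables, and they do not depend on the graph. The adapted cost of a task is a continuous function of its table and of the $m+1$ policy components that the task uses. By compactness, we can replace the tables by fixed rational ones and change $L$ by at most $\delta\nu\eta$, for every graph. Rational approximations of $L_*$ and $\nu\eta$ can also be built into the reduction, at a further error of at most $\delta$ in $\Psi$.

By \eqref{eq:scale}, an approximation of $\min L$ within $\delta\nu\eta$ then determines the maximum cut fraction within $4\delta=1/100$. The instance has $O(|E|)$ tasks, so the reduction is polynomial. To finish, let $\kappa$ and $\eta_0$ be the smaller of the constants obtained in (a) and (b).
\end{proof}

\subsection{Proof of Proposition~\ref{prop:memory}}

\begin{proof}
Let $M=\beta F$ and put $\epsilon=k\beta\eta$. At the first step, action $1$ enters a corridor, and every other action leads to an absorbing state with no cost. The corridor has two states, which are visited in order whatever the actions are. Let $\chi(1)=1$ and $\chi(a)=-1$ for $a\ne1$. The tasks are indexed by independent uniform signs $\xi$ and $\zeta$. A trajectory through the corridor has the additive cost
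\[
\Big(\xi+\frac\epsilon4\Big)\big(\chi(a_2)+\chi(a_3)\big)+\sqrt K\zeta+\frac{\epsilon K}{2}.
\]

Under a memoryless policy, let $q$ be the probability of entering the corridor. Inside it, $\chi(a_2)$ and $\chi(a_3)$ are independent. Let $u$ and $v$ be their means, and put $t=u+v$. The dynamics are deterministic, so $Y_V=0$ in the proof of Theorem~\ref{thm:convex}. Hence $Z=c-J$ and $\Gamma^M=\beta\,\mathrm{Var}_\pi(c)$. Averaging over the tasks,
\[
\E J=\epsilon\Big(\frac{qt}{4}+\frac{Kq}{2}\Big),\qquad
\E\,\mathrm{Var}_\pi(c)=Kq(1-q)+2q(1+uv)-q^2t^2+O(\epsilon^2).
\]
Put $\Psi=-L/\epsilon-K/16$. Lemma~\ref{lem:first} gives
\[
\Psi\le-K\big(q-\tfrac14\big)^2+2q(1+uv)-q^2t^2-\frac{qt}{4}+o(1),
\]
with equality on compact subsets of the interior. Since $uv\le t^2/4$, at $q=1/4$ the main term is at most
\[
\frac12+\frac{t^2-t}{16},
\]
with equality when $u=v$. This bound equals $1/2$ at $t=0$ and $7/8$ at $t=-2$. Its maximum over $[0,2]$ is $5/8$, attained at $t=2$.

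As in Lemma~\ref{lem:link}, choose $K$ large and then $\eta$ small, so that all errors are at most $0.01$. Then $\Psi\le0.51$ where $t=0$, and $\Psi\le0.635$ where $t\ge0$. Some policy with $t>0$ has $\Psi\ge0.615$, and $\max\Psi\ge0.865$. The component of $\{\Psi>0.51\}$ that contains this policy stays in $\{t>0\}$. It is therefore a valley whose minimum of $L$ exceeds the memoryless optimum by at least $0.23\epsilon$. Rescaling the costs to $[-1,1]$, as in \eqref{eq:scale}, completes the proof.
\end{proof}

\end{document}
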